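# Cache, Then Recur: Hybrid Distillation Is Optimal up to Constants for Unnormalized Attention on Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained attention head can be compressed for generation by eviction, merging, sketching, quantization or distillation into a recurrence. We show that, on random inputs, one architecture is within constant factors of all of these, head by head. We consider unnormalized heads whose weights are arbitrary functions of query, key and lag, over a finite alphabet and a finite context. Tokens are i.i.d., values are independent Gaussians of width $N$, and error is long-run root-mean-square. Take any decoder that keeps $m$ bits, or $m$ real numbers linear in the values. It is matched, within any fixed error factor above one, by a *hybrid* that caches $O(m/N)$ tokens on average and writes expired tokens into a time-invariant linear recurrence holding $O(m)$ real numbers. The constants do not depend on the head, alphabet or context length. At zero error, the worst-case memory overhead of hybrids is exactly $e/(e-1)$. For multi-head long convolutions with isotropic queries and isotropic keys of constant norm, the hybrid is a sliding window followed by $\ell_2$ distillation of the rest of the filter. With further losses, the main theorem extends to boundedly dependent tokens, and to softmax heads whose normalizer fluctuates little.

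## 1 Introduction

Massaroli et al. [1] convert the long convolutions of a trained model into state-space models (SSMs) by fitting each filter in $\ell_2$. They also introduce MultiHyena, where one filter acts on all $N^2$ entries of a key-value outer product. These two ideas pull in different directions. A head distilled at order $d$ holds $dN^2$ numbers, while storing a token outright costs $2N$.

It is therefore unclear that a recurrence is the right target of distillation. A decoder could keep selected tokens, merge similar ones, gate its state, or update it nonlinearly. We ask: *given a trained head and a memory budget, how accurate can any decoder be, and which architecture gets there?*

**Hybrids are near-optimal.** We answer this up to constants for unnormalized heads with i.i.d. tokens and independent Gaussian values (Theorem 3.1). On arrival, each token receives a lifetime that depends on that token alone. It is attended to exactly until it expires, and is then written into a linear recurrence with a fixed transition matrix. In this model, context-dependent eviction, selective gating and nonlinear states gain only constant factors.

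The proof has to overcome three obstacles.

- **Arbitrary states.** A competing decoder has no algebraic structure. We replace it by a quadratic form that records what it has forgotten (§3.1).
- **Adaptive retention.** What it remembers about a token may depend on all the other tokens. Resampling one token at a time splits its memory into a cache and a low-rank part, both independent of context (§3.2).
- **Time invariance.** A low-rank part is not yet a recurrence. Forgetting is irreversible, and this provides the weight for a Hankel-norm approximation that produces one (§3.3).

For lossless decoding we find the sharp overhead, $e/(e-1)$ (Theorem 3.2).

**Returning to long convolutions.** For a MultiHyena head with isotropic queries and isotropic keys of constant norm, a budget of $m$ numbers is matched by a window of length $O(m/N)$ and a distilled filter of order $O(m/N^2)$ (Theorem 4.1). So the $\ell_2$ objective of [1] is the right one, once it is applied only to the tail of the filter. Omitting the window can waste a factor of order $N$ in memory (Proposition 4.1).

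**Scope.** Inputs are drawn from the model of §2 and do not depend on the decoder's outputs. The hybrid is measured in real numbers, and we do not optimize its word length. For a general head we prove that a good hybrid exists, but give no efficient way to find it.

## 2 Preliminaries and Related Work

**Heads.** A *token* $x_t$ lies in a finite alphabet $\mathcal X$ and carries whatever determines the query and key at time $t$. A *head* maps tokens and values $v_t\in\mathbb R^N$ to

$$y_t=\sum_{j=0}^{t}a_j(x_t,x_{t-j})\,v_{t-j}.\tag{2.1}$$

The real weights $a_j$ are arbitrary, and vanish for $j>L$. Examples are MultiHyena, linear attention with any feature map, and the numerator of softmax attention with any relative position encoding.

**Inputs.** The values are i.i.d. standard Gaussian and independent of the tokens. The tokens are stationary with marginal $\pi>0$. For some $\theta\ge1$, every $t$ and every finite $I\not\ni t$, we assume

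$$\theta^{-1}\pi(x)\le \mathbb P\big(x_t=x\mid (x_s)_{s\in I}\big)\le\theta\,\pi(x).\tag{2.2}$$

The case $\theta=1$ is that of i.i.d. tokens.

### 2.1 Decoders and Their Memory

Let $\xi_t=(\omega,x_0,\dots,x_{t-1})$, where $\omega$ is an independent random seed. A *decoder* has a constant initial state $M_0$ and arbitrary measurable rules

$$M_{t+1}=F_t(M_t,v_t,\xi_{t+1}),\qquad \hat y_t=G_t(M_t,v_t,\xi_{t+1}).$$

It may reread all past tokens for free, and pays only for remembering values. Its *error* $\varepsilon$ and *capacity* $\mu$ are defined by

$$\varepsilon^2=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\mathbb E\|y_t-\hat y_t\|^2,\qquad 
\mu=\limsup_{T\to\infty}\frac1{NT}\sum_{s<t<T}\mathbb E\big\|\mathbb E[v_s\mid M_t,\xi_t]\big\|^2 .$$

Capacity counts how many values' worth of variance the state explains. It is a version of Jaeger's memory capacity [10] with an unrestricted readout, and the usual measures of memory bound it.

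**Lemma 2.1.**

(a) *If each $M_t$ takes at most $2^m$ values, then $\mu\le(2\ln2)\,m/N$.*

(b) *Suppose that, given $\xi_t$, the state $M_t$ is a linear function of the past values, and that the expected rank of this function is at most $m$. Then $\mu\le m/N$.*

Part (b) covers eviction, merging and sketching driven by queries and keys. It also covers gated and delta-rule recurrences whose gates are computed from tokens. Part (a) covers every decoder with a bounded number of bits.

We write $\mathrm{Opt}(\mu)$ for the infimum of the error over decoders of capacity at most $\mu$.

### 2.2 Earlier Work

**Hybrid architectures.** The architecture itself is not new. Based [2] and LoLCATs [4] combine a sliding window with linear attention. LESS [3] and Tensor Cache [5] write evicted tokens into a recurrent state. Expire-Span [6] learns a lifetime for each token. Our contribution is the proof of optimality.

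**Memory lower bounds.** Lower bounds are known for recall tasks [2], and nearly tight worst-case bounds are known for streaming attention [7]. The closest results for an individual layer concern exact computation. Andersson and Yehudayoff [8] study the space needed by a fixed convolution. Chattopadhyay et al. [9] identify the state dimension of a time-varying linear realization of attention on a fixed input. We know of no earlier result that determines the trade-off between memory and error for each head (2.1) against arbitrary decoders.

## 3 Distilling a Head into a Hybrid

A *hybrid* of order $d$ consists of lifetimes $W:\mathcal X\to\{0,\dots,L\}$, feature maps $\phi,\psi:\mathcal X\to\mathbb R^d$, and a matrix $\mathsf A\in\mathbb R^{d\times d}$. The matrix is *stable*, meaning that its spectral radius is below one. Starting from $X_0=0\in\mathbb R^{d\times N}$, the hybrid computes

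$$\begin{aligned}
\hat y_t&=\sum_{s:\ 0\le t-s\le W(x_s)}a_{t-s}(x_t,x_s)\,v_s+X_t^\top\phi(x_t),\\
X_{t+1}&=\mathsf AX_t+\sum_{s:\ t-s=W(x_s)}\psi(x_s)\,v_s^\top .
\end{aligned}$$

Its *cache size* is $w=\mathbb E\,W(x_0)$, the long-run average number of stored past values. It needs no past tokens other than the cached ones.

The hybrid acts as in (2.1), with weights $\hat a_j(x,x')$ equal to $a_j(x,x')$ for $j\le W(x')$, and to $\phi(x)^\top\mathsf A^{j-W(x')-1}\psi(x')$ otherwise. By (2.2), its squared error is at most

$$\theta\sum_{j\ge1}\sum_{x,x'}\pi(x)\pi(x')\,(a_j-\hat a_j)^2(x,x'),\tag{3.1}$$

with equality when $\theta=1$. Let $\mathrm{Hyb}(w,d)$ be the infimum of the error over hybrids with cache size at most $w$ and order at most $d$. Lemma 2.1(b) gives

$$\mathrm{Opt}(w+d)\le\mathrm{Hyb}(w,d).$$

The main result is a converse. Throughout, $\delta\in(0,\tfrac12)$ and $\gamma=\frac{1+\delta}{1-2\delta}$.

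> **Theorem 3.1.** *Under the input model of §2, every head (2.1) and every $\mu\ge0$ satisfy*
> $$\mathrm{Hyb}\Big(\frac{\theta\mu}{\delta},\ \frac{3\theta\mu}{\delta^2}\Big)\le\gamma\,\theta^{3/2}\,\mathrm{Opt}(\mu).$$

Neither $L$, $N$, $|\mathcal X|$ nor the size of the weights appears in the bound. The error is continuous in $\mathsf A$, so the infimum is unchanged if $\mathsf A$ must have distinct eigenvalues, as in the modal form of [1].

The next three subsections state the steps of the proof. All proofs are in Appendix B.

### 3.1 What a Decoder Forgets

Let $\mathcal H$ be the space of real functions on $\{1,\dots,L\}\times\mathcal X$, with norm

$$\|f\|^2=\sum_{j,x}\pi(x)f(j,x)^2 .$$

We extend each $f$ by zero for $j>L$ and define the shift $(Sf)(j,x)=f(j+1,x)$. The head provides elements $a^x\in\mathcal H$, given by $a^x(j,x')=a_j(x,x')$.

Let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_L)$ have the law of $(x_{t-1},\dots,x_{t-L})$, and put $J_{\mathbf x}f=(f(j,\mathbf x_j))_{j}\in\mathbb R^L$.

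**Lemma 3.1.** *For every decoder with capacity at most $\mu$ and error $\varepsilon$, there are symmetric $L\times L$ matrices $0\preceq Z(\mathbf x)\preceq I$ with $\mathbb E\operatorname{tr}Z(\mathbf x)\le\mu$ such that the quadratic form*

$$Q(f)=\mathbb E\big\langle (I-Z(\mathbf x))J_{\mathbf x}f,\ J_{\mathbf x}f\big\rangle$$

*satisfies*

$$Q(Sf)\le Q(f)\quad\text{for all }f\in\mathcal H,\qquad \sum_x\pi(x)\,Q(a^x)\le\theta\varepsilon^2.\tag{3.2}$$

Here $Q(f)$ is the average error of the best estimate of $\sum_jf(j,x_{t-j})v_{t-j}$ from the state. The first inequality says that what has been forgotten cannot be recovered later. Similar covariance inequalities are used in sequential rate-distortion theory [11].

### 3.2 Choosing What to Cache

The number

$$p(j,x)=\mathbb E[Z(\mathbf x)_{jj}\mid \mathbf x_j=x]$$

measures how well the decoder remembers the value of token $x$ at lag $j$. We will cache the pairs where $p$ is large. The next lemma shows that whatever the decoder knows about the other pairs is essentially confined to $O(\theta\mu)$ fixed directions.

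**Lemma 3.2.** *Let $Z$ and $Q$ be as in Lemma 3.1, and let $\mathcal T\subseteq\{1,\dots,L\}\times\mathcal X$. There is a positive semidefinite operator $R$ on $\mathcal H$ with $\operatorname{tr}R\le3\theta\mu$ such that, for every $f\in\mathcal H$ and $g=\mathbf 1_{\mathcal T}f$,*

$$\|g\|^2\le\theta\langle pg,g\rangle+\|g\|\,\|g\|_R+\sqrt{\theta Q(f)}\,\big(\|g\|+\|g\|_R\big),\tag{3.3}$$

*where $\|g\|_R^2=\langle Rg,g\rangle$.*

The part of $f$ outside $\mathcal T$ enters (3.3) only through $Q(f)$, however large it is. This is why Theorem 3.1 has no additive error term. The proof is inspired by the exchange arguments behind sampling lemmas [12] and leverage-score estimation [13].

### 3.3 Extracting the Recurrence

**Lemma 3.3.** *Let $S$ be a nilpotent operator on a finite-dimensional real space $\mathcal V$. Let $Q$ be a positive semidefinite quadratic form with $Q(Sf)\le Q(f)$, and let $b:\mathbb R^n\to\mathcal V$ and $c:\mathcal V\to\mathbb R^{n'}$ be linear. Suppose that*

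$$\sum_{i\ge0}\|cS^if\|^2\le\beta^2Q(f)$$

*on a subspace of codimension at most $d$. Then*

$$\inf_{\mathsf A,\mathsf B,\mathsf C}\ \sum_{i\ge0}\|cS^ib-\mathsf C\mathsf A^i\mathsf B\|_F^2\le\beta^2\sum_{l=1}^nQ(b\,\mathbf e_l),$$

*where the infimum is over real stable systems of order at most $d$.*

The tool is frequency-weighted Hankel-norm approximation [15, 16, 17]. For scalar systems, the link between $\ell_2$ approximation and Hankel operators is due to Baratchart and Seyfert [18]. Here the decoder supplies the weight.

### 3.4 Lossless Distillation

Some memory overhead is unavoidable, and at zero error we can determine it. The future influence of token $x'$ at lag $j$ is the vector

$$\mathsf c(j,x')=\big(a_{j+i}(x,x')\big)_{i\ge0,\ x\in\mathcal X}.$$

> **Theorem 3.2.** *Let the tokens be i.i.d. The least capacity of a decoder with zero error is*
> $$\mu_0=\mathbb E\operatorname{rank}\big[\mathsf c(1,\mathbf x_1),\dots,\mathsf c(L,\mathbf x_L)\big].$$
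> *Some hybrid with zero error has $w+d\le\frac e{e-1}\,\mu_0$. No smaller constant works for all heads.*

The formula for $\mu_0$ is an averaged form of the Hankel rank criterion [9, 20]. The constant comes from the Poisson clock argument of Calinescu, Chekuri, Pál and Vondrák [14]. What must be added is compatibility with the shift.

## 4 Multi-head Long Convolutions

When position and content separate, the hybrid can be described explicitly. Call a head *separable* if

$$a_j(x,x')=h_j\sum_\ell\frac{\lambda_\ell}{\sqrt{n_\ell}}\,\langle q^\ell(x),k^\ell(x')\rangle,\qquad q^\ell,k^\ell:\mathcal X\to\mathbb R^{n_\ell},$$

subject to three conditions:

1. The coordinates of all the $q^\ell$ together are orthonormal in $L^2(\pi)$.
2. The same holds for the $k^\ell$.
3. $\|k^\ell(x)\|^2=n_\ell$ for every $x$.

A MultiHyena head with isotropic queries and isotropic keys of constant norm is separable, with one group, $n_1=N$ and $\lambda_1=1$. If queries and keys are uniform on $\{\pm1\}^N$, then every head $h_jF(\langle q,k\rangle)$ is separable, by grouping Walsh characters by degree. This includes the exponential kernel with any additive position bias.

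Define the distillation error of the filter beyond lag $W$ by

$$\mathrm{Dist}(W,d)^2=\inf_{\mathsf A,\mathsf B,\mathsf C}\ \sum_{i\ge0}\big(h_{W+1+i}-\mathsf C\mathsf A^i\mathsf B\big)^2,$$

over real stable scalar SSMs of order at most $d$. This is the objective of [1], except that the sum continues past $L$ and stability is required.

Use a window of length $W$, and distill group $\ell$ at order $d_\ell$. This gives hybrids of order $\sum_\ell n_\ell d_\ell$ whose squared error approaches $\sum_\ell\lambda_\ell^2\,\mathrm{Dist}(W,d_\ell)^2$.

> **Theorem 4.1.** *Let the tokens be i.i.d. and the head separable, and put $W=\min(L,\lfloor\mu/\delta\rfloor)$. There are orders $d_\ell\ge0$ with $\sum_\ell n_\ell d_\ell\le3\mu/\delta^2$ and*
> $$\sum_\ell\lambda_\ell^2\,\mathrm{Dist}(W,d_\ell)^2\le\gamma^2\,\mathrm{Opt}(\mu)^2 .$$
> *In particular, for the MultiHyena head above and $d=\lfloor3\mu/(N\delta^2)\rfloor$,*
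> $$\mathrm{Opt}(W+Nd)\le\mathrm{Dist}(W,d)\le\gamma\,\mathrm{Opt}(\mu).$$

For example, if $\mu<N\delta^2/3$ then $d=0$, and a plain sliding window is near-optimal. In general both components are needed.

**Proposition 4.1.** *Consider the MultiHyena head above, with i.i.d. tokens.*

(a) *Let $h$ be a unit impulse at lag $n$. A window of length $n$ is exact, while every hybrid of order $d$ with no cache has squared error at least $1-d/(nN)$.*

(b) *Let $h_j=\sqrt{1-\alpha^2}\,\alpha^{j-1}$ for $1\le j\le L$, where $0<\alpha<1$. A recurrence of order $N$ has error $\alpha^L$, while every hybrid of order zero has squared error at least $1-\alpha^{2L}-(1-\alpha^2)w$.*

## 5 Softmax Heads

A softmax head has positive weights for $j\le L$, and divides (2.1) by $D_t=\sum_ja_j(x_t,x_{t-j})$. Multiplying the weights by a positive function of $x_t$ leaves it unchanged, and we may fix any such scaling.

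For $\kappa\ge1$, let $[\,\cdot\,]$ denote clipping to $[1,\kappa]$, and put

$$\rho^2=\mathbb E\big(1-D_t/[D_t]\big)^2\qquad(t\ge L).$$

A *normalized hybrid* runs a hybrid on the extended values $(v_t,1)$ to obtain $(\hat Y_t,\hat D_t)$. It outputs $\hat Y_t/[\hat D_t+\nu(x_t)]$, for some function $\nu$.

> **Theorem 5.1.** *Let the tokens be i.i.d. Suppose a decoder of capacity at most $\mu$ computes a softmax head with error at most $\varepsilon$, where $\varepsilon>0$. Then some normalized hybrid with $w\le\mu/\delta$ and $d\le3\mu/\delta^2$ has error at most $3\gamma\kappa(\varepsilon+\rho)$. Moreover:*
>
> (a) *If each logit is a function of the lag plus a term bounded by $B$ in absolute value, one may take $\kappa=e^{2B}$ and $\rho=0$.*
>
> (b) *If every $a_j(x,x')$ is at most $\tau\,\mathbb E[D_t\mid x_t=x]$, with $\tau\le1$, one may take $\kappa=4$ and $\rho^2\le2e^{-1/(8\tau)}$.*

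The theorem says little about sharply peaked heads whose normalizer varies over many orders of magnitude.

## 6 Conclusion

For unnormalized attention with i.i.d. tokens and independent Gaussian values, a cache with token-dependent lifetimes and a time-invariant recurrence match every decoder up to constants in memory and error. For multi-head long convolutions satisfying the isotropy conditions of §4, the problem reduces to the scalar distillation problem of [1], applied beyond a window.

Three questions remain open: how to find the hybrid efficiently for a general head, what the best dependence on $\delta$ is, and what replaces the hybrid when $\theta$ is very large, as it is for natural language.

---

# Supplementary Material

## A Linear Systems

A *block Hankel operator* is a bounded map $\Gamma:\ell_2(\mathbb N;\mathbb R^n)\to\ell_2(\mathbb N;\mathbb R^{n'})$ with matrix $(G_{i+j})_{i,j\ge0}$. Equivalently, $\Gamma U=U^*\Gamma$, where $U$ is the forward shift. We use three classical facts.

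**Fact A.1 (Kronecker, Ho–Kalman [20]).** A block Hankel operator of rank $d$ has blocks $G_i=\mathsf C\mathsf A^i\mathsf B$ for a real stable system of order $d$.

**Fact A.2 (Adamyan–Arov–Krein, Glover [15, 16]).** If $\Gamma$ is a real block Hankel operator of finite rank, then some real block Hankel operator $\Gamma_d$ of rank at most $d$ satisfies $\|\Gamma-\Gamma_d\|=\sigma_{d+1}(\Gamma)$.

**Fact A.3 (matrix Fejér–Riesz [19]).** Let $\Omega$ be a matrix Laurent polynomial with real coefficients that is positive definite on the unit circle. Then $\Omega=\Theta^*\Theta$ on the circle, for a real matrix polynomial $\Theta$ that is invertible on the closed unit disc. Realness follows from uniqueness of the factor with $\Theta(0)\succ0$.

## B Proofs

### B.1 Proof of Lemma 2.1

Condition on $\xi_t$. The vector $v=(v_0,\dots,v_{t-1})$ is still standard Gaussian.

(a) Let $\mathcal E$ be an event of positive probability, and let $u=\mathbb E[v\mid\mathcal E]$. By Jensen's inequality,

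$$e^{\|u\|^2}\le\mathbb E[e^{\langle u,v\rangle}\mid\mathcal E]\le e^{\|u\|^2/2}/\mathbb P(\mathcal E).$$

Hence $\|u\|^2\le2\ln(1/\mathbb P(\mathcal E))$. Averaging over the values of $M_t$ bounds $\mathbb E\|\mathbb E[v\mid M_t]\|^2$ by twice the entropy of $M_t$, and so by $2m\ln2$.

(b) Here $\mathbb E[v\mid M_t]$ is the orthogonal projection of $v$ onto the row space of the linear map. Its expected squared norm equals the rank. ∎

### B.2 Proof of Lemma 3.1

For $t\ge L$, let $V_t\in\mathbb R^{L\times N}$ have rows $v_{t-1},\dots,v_{t-L}$. Put

$$\hat V_t=\mathbb E[V_t\mid M_t,\xi_t],\qquad Z_t=\tfrac1N\,\mathbb E[\hat V_t\hat V_t^\top\mid\xi_t].$$

Since $\mathbb E[V_tV_t^\top\mid\xi_t]=NI$, orthogonality gives

$$I-Z_t=\tfrac1N\,\mathbb E[(V_t-\hat V_t)(V_t-\hat V_t)^\top\mid\xi_t].$$

Thus $0\preceq Z_t\preceq I$. Write $J_tf=(f(j,x_{t-j}))_j$ and $Q_t(f)=\mathbb E\langle(I-Z_t)J_tf,J_tf\rangle$.

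Let $\mathcal G_t=\sigma(M_t,v_t,\xi_{t+1})$. Given $\xi_t$, the pair $(x_t,v_t)$ is independent of $(M_t,V_t)$, so $\mathbb E[V_t\mid\mathcal G_t]=\hat V_t$. It follows that, for every $u\in\mathbb R^L$ determined by $x_0,\dots,x_t$ and every $\mathcal G_t$-measurable $\zeta$,

$$\tfrac1N\,\mathbb E\|V_t^\top u-\zeta\|^2\ge\mathbb E\langle(I-Z_t)u,u\rangle.\tag{B.1}$$

*The shift.* We have $V_{t+1}^\top J_{t+1}f=f(1,x_t)v_t+V_t^\top J_tSf$, and $\hat V_{t+1}$ is $\mathcal G_t$-measurable. Take $u=J_tSf$ and $\zeta=\hat V_{t+1}^\top J_{t+1}f-f(1,x_t)v_t$ in (B.1). This gives $Q_{t+1}(f)\ge Q_t(Sf)$.

*The error.* Take $u=J_ta^{x_t}$ and $\zeta=\hat y_t-a_0(x_t,x_t)v_t$. Since $\mathbb P(x_t=x\mid\xi_t)\ge\pi(x)/\theta$,

$$\tfrac1N\,\mathbb E\|y_t-\hat y_t\|^2\ge\theta^{-1}\sum_x\pi(x)\,Q_t(a^x).$$

*Averaging.* Average $\mathbb E[Z_t\mid(x_{t-1},\dots,x_{t-L})=\mathbf x]$ over $L\le t<T$. There are finitely many $\mathbf x$, so along a subsequence of $T$ all these averages converge. Call the limits $Z(\mathbf x)$. By stationarity, $Q$ is the limit of the averages of the $Q_t$, and $\mathbb E\operatorname{tr}Z\le\mu$. Since $0\le Q_t(f)\le\|f\|^2$, boundary terms vanish, and both inequalities pass to the limit. ∎

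### B.3 Proof of Lemma 3.2

*Step 1: resampling.* Let $\mathbf x^{j\to x}$ be $\mathbf x$ with entry $j$ replaced by $x$. By (2.2), every $\Phi\ge0$ and every $j$ satisfy

$$\mathbb E\sum_x\pi(x)\,\Phi(\mathbf x^{j\to x})\le\theta\,\mathbb E\,\Phi(\mathbf x).\tag{B.2}$$

For each $\mathbf x$, define $p_{\mathbf x},r_{\mathbf x}\in\mathcal H$ and a linear map $B_{\mathbf x}:\mathbb R^L\to\mathcal H$ by

$$\begin{aligned}
p_{\mathbf x}(j,x)&=Z(\mathbf x^{j\to x})_{jj}\in[0,1],\\
(B_{\mathbf x}u)(j,x)&=\sum_{i\ne j}Z(\mathbf x^{j\to x})_{ji}\,u_i,\\
r_{\mathbf x}(j,x)&=\big[(I-Z(\mathbf x^{j\to x}))\,J_{\mathbf x^{j\to x}}f\big]_j .
\end{aligned}$$

The vectors $J_{\mathbf x^{j\to x}}f$ and $J_{\mathbf x}f$ agree outside coordinate $j$. Therefore, as an identity in $\mathcal H$,

$$(1-p_{\mathbf x})f=B_{\mathbf x}J_{\mathbf x}f+r_{\mathbf x}.\tag{B.3}$$

Three applications of (B.2) give

$$\mathbb E\,p_{\mathbf x}\le\theta p,\qquad 
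\mathbb E\|B_{\mathbf x}\|_{HS}^2\le\theta\,\mathbb E\operatorname{tr}Z^2,\qquad
\mathbb E\|r_{\mathbf x}\|^2\le\theta\,\mathbb E\|(I-Z)J_{\mathbf x}f\|^2\le\theta Q(f).\tag{B.4}$$

For the first, take $\Phi(\mathbf x)=Z(\mathbf x)_{jj}\mathbf 1\{\mathbf x_j=x\}$. For the other two, sum over $j$.

*Step 2: the operator $R$.* Let $E_{\mathbf x}\subseteq\mathbb R^L$ be spanned by the eigenvectors of $Z(\mathbf x)$ with eigenvalue above $\frac12$. Let $\Pi_{\mathbf x}$ be the orthogonal projection of $\mathcal H$ onto $\mathbf 1_{\mathcal T}B_{\mathbf x}E_{\mathbf x}$. Set

$$R=\mathbb E\big[\Pi_{\mathbf x}+2(I-\Pi_{\mathbf x})B_{\mathbf x}B_{\mathbf x}^*(I-\Pi_{\mathbf x})\big].$$

This operator does not depend on $f$. Since $\mathbf 1\{z>\frac12\}+2z^2\le3z$ on $[0,1]$,

$$\operatorname{tr}R\le\theta\,\mathbb E\big[\dim E_{\mathbf x}+2\operatorname{tr}Z^2\big]\le3\theta\mu .$$

*Step 3: testing the identity.* Let $g_{\mathbf x}=(I-\Pi_{\mathbf x})g$. It is supported on $\mathcal T$ and orthogonal to $\mathbf 1_{\mathcal T}B_{\mathbf x}E_{\mathbf x}$. Hence $B_{\mathbf x}^*g_{\mathbf x}\perp E_{\mathbf x}$.

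Let $u_{\mathbf x}$ be the component of $J_{\mathbf x}f$ orthogonal to $E_{\mathbf x}$. On that invariant subspace $I-Z(\mathbf x)\succeq\frac12I$, so $\mathbb E\|u_{\mathbf x}\|^2\le2Q(f)$.

Pair (B.3) with $g_{\mathbf x}$. Because $g_{\mathbf x}$ is supported on $\mathcal T$, the left side is

$$\langle(1-p_{\mathbf x})g,\ g-\Pi_{\mathbf x}g\rangle\ \ge\ \|g\|^2-\langle p_{\mathbf x}g,g\rangle-\|g\|\,\|\Pi_{\mathbf x}g\|.$$

The right side is

$$\langle u_{\mathbf x},B_{\mathbf x}^*g_{\mathbf x}\rangle+\langle r_{\mathbf x},g_{\mathbf x}\rangle\ \le\ \|u_{\mathbf x}\|\,\|B_{\mathbf x}^*g_{\mathbf x}\|+\|r_{\mathbf x}\|\,\|g\|.$$

By the definition of $R$, we have $\mathbb E\|\Pi_{\mathbf x}g\|^2\le\|g\|_R^2$ and $\mathbb E\|B_{\mathbf x}^*g_{\mathbf x}\|^2\le\frac12\|g\|_R^2$. Taking expectations and using Cauchy–Schwarz and (B.4),

$$\|g\|^2-\theta\langle pg,g\rangle-\|g\|\,\|g\|_R\le\sqrt{Q(f)}\,\|g\|_R+\sqrt{\theta Q(f)}\,\|g\|.$$

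This implies (3.3). ∎

### B.4 Proof of Lemma 3.3

For $u\in\ell_2(\mathbb N;\mathbb R^n)$, put $\mathcal Cu=\sum_jS^jb\,u_j$, which is a finite sum. Then $\Gamma u=(cS^i\mathcal Cu)_{i\ge0}$ defines a block Hankel operator of finite rank, with blocks $cS^{i+j}b$.

*The weight.* The form $Q(f)-Q(Sf)$ is positive semidefinite, so it equals $\|\Delta f\|^2$ for some linear map $\Delta$. Since $S$ is nilpotent, $Q(f)=\sum_{i\ge0}\|\Delta S^if\|^2$.

Put $K_i=\Delta S^ib$, $K(z)=\sum_{i\ge0}K_iz^{-i}$ and $u(z)=\sum_ju_jz^j$. By Parseval's identity, with normalized measure on the circle,

$$Q(\mathcal Cu)=\sum_{i\ge0}\Big\|\sum_jK_{i+j}u_j\Big\|^2\le\int\|K(z)u(z)\|^2 .$$

Fix $\eta>0$, and factor $K^*K+\eta I=\Theta^*\Theta$ by Fact A.3. Multiplication by $\Theta$ is a bounded invertible operator on $\ell_2(\mathbb N;\mathbb R^n)$ that commutes with the shift. We denote it by $\Theta$ as well. It satisfies $Q(\mathcal Cu)\le\|\Theta u\|^2$.

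*The approximation.* By hypothesis, $\|\Gamma u\|\le\beta\|\Theta u\|$ on a closed subspace of codimension at most $d$. So the block Hankel operator $\Gamma\Theta^{-1}$ has $\sigma_{d+1}\le\beta$. Let $\Gamma_d$ be its approximant from Fact A.2, and put $\hat\Gamma=\Gamma_d\Theta$. This is a block Hankel operator of rank at most $d$, and

$$\|(\Gamma-\hat\Gamma)u\|\le\beta\|\Theta u\|\quad\text{for all }u .$$

By Fact A.1, its blocks are $\mathsf C\mathsf A^i\mathsf B$ with $\mathsf A$ stable. Apply the inequality to $u=(\mathbf e_l,0,0,\dots)$, square, and sum over $l$:

$$\sum_i\|cS^ib-\mathsf C\mathsf A^i\mathsf B\|_F^2\le\beta^2\Big(\sum_i\|K_i\|_F^2+n\eta\Big)=\beta^2\Big(\sum_lQ(b\,\mathbf e_l)+n\eta\Big).$$

Let $\eta\to0$. ∎

### B.5 Proof of Theorem 3.1

Take a decoder with capacity at most $\mu$ and error $\varepsilon$, and apply Lemma 3.1.

*The cache.* The indicator of $(j,x)$ has $Q$-value $\pi(x)(1-p(j,x))$, and $S$ maps the indicator of $(j+1,x)$ to that of $(j,x)$. By (3.2), $p(j,x)$ is therefore nonincreasing in $j$.

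Let $W(x)$ be the number of lags with $p(j,x)>\delta/\theta$. Since $\sum_{j,x}\pi(x)p(j,x)=\mathbb E\operatorname{tr}Z\le\mu$, the cache size is at most $\theta\mu/\delta$. On $\mathcal T=\{(j,x):j>W(x)\}$ we have $\theta p\le\delta$.

*The subspace.* Take $R$ from Lemma 3.2, and let $d\le3\theta\mu/\delta^2$ be the number of its eigenvalues above $\delta^2$. Consider those $f$ for which $g=\mathbf 1_{\mathcal T}f$ is orthogonal to the corresponding eigenvectors. They form a subspace of codimension at most $d$, on which $\|g\|_R\le\delta\|g\|$. There (3.3) gives

$$(1-2\delta)\|g\|^2\le(1+\delta)\sqrt{\theta Q(f)}\,\|g\|,\qquad\text{so}\qquad\|\mathbf 1_{\mathcal T}f\|^2\le\gamma^2\theta\,Q(f).$$

*The recurrence.* Define $b:\mathbb R^{\mathcal X}\to\mathcal H$ and $c:\mathcal H\to\mathbb R^{\mathcal X}$ by

$$b\,\mathbf e_x=\sqrt{\pi(x)}\,a^x,\qquad(cf)_{x'}=\sqrt{\pi(x')}\,f(W(x')+1,x').$$

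Then $\sum_i\|cS^if\|^2=\|\mathbf 1_{\mathcal T}f\|^2$, and

$$(cS^ib)_{x',x}=\sqrt{\pi(x)\pi(x')}\ a_{W(x')+1+i}(x,x').$$

By Lemma 3.3 and (3.2), the infimum of $\sum_i\|cS^ib-\mathsf C\mathsf A^i\mathsf B\|_F^2$ over stable systems of order at most $d$ is at most $\gamma^2\theta^2\varepsilon^2$.

Given such a system, form the hybrid with lifetimes $W$, transition matrix $\mathsf A^\top$, and

$$\phi(x)=\mathsf B\mathbf e_x/\sqrt{\pi(x)},\qquad\psi(x')=\mathsf C^\top\mathbf e_{x'}/\sqrt{\pi(x')} .$$

For this hybrid, the double sum in (3.1) is exactly that Frobenius sum. Hence the infimum of the squared error is at most $\gamma^2\theta^3\varepsilon^2$. Take the infimum over decoders. ∎

### B.6 Proof of Theorem 3.2

Let $\Sigma$ be the backward shift in the index $i$, so that $\Sigma\,\mathsf c(j,x)=\mathsf c(j+1,x)$. Note that $\mathsf c(L+1,x)=0$.

*The least capacity.* At zero error, (3.2) gives $Q(S^ia^x)=0$ for all $i$ and $x$. Thus $Z(\mathbf x)$ fixes every vector $J_{\mathbf x}S^ia^x$. These vectors are the rows of the matrix in the statement, so $\operatorname{tr}Z(\mathbf x)$ is at least its rank, and $\mu\ge\mu_0$.

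Conversely, take the state $M_t=\sum_{j\ge1}\mathsf c(j,x_{t-j})v_{t-j}^\top$. It obeys $M_{t+1}=\Sigma M_t+\mathsf c(1,x_t)v_t^\top$, and together with $(x_t,v_t)$ it determines $y_t$. By Lemma 2.1(b), its capacity is at most $\mu_0$.

*A covering problem.* For a set $\mathcal T\subseteq\{1,\dots,L\}\times\mathcal X$, put

$$\mathrm{rk}(\mathcal T)=\dim\operatorname{span}\mathsf c(\mathcal T),\qquad\pi(\mathcal T)=\sum_{(j,x)\in\mathcal T}\pi(x),\qquad K^\star=\min_{\mathcal T}\big[\pi(\mathcal T^c)+\mathrm{rk}(\mathcal T)\big].$$

We claim that $K^\star$ is the least value of $w+d$ among exact hybrids. For an exact hybrid, the set $\mathcal T=\{j>W(x)\}$ has $\pi(\mathcal T^c)=w$. Its vectors $\mathsf c(j,x')$ lie in the range of $u\mapsto(\phi(x)^\top\mathsf A^iu)_{i,x}$, so $\mathrm{rk}(\mathcal T)\le d$. Thus $w+d\ge K^\star$.

For the converse, take a minimizer $\mathcal T$ of largest cardinality. Let $\mathcal N$ consist of those $(j,x)\in\mathcal T$ with $j<L$ and $(j+1,x)\notin\mathcal T$, and let $\mathcal N^+=\{(j+1,x):(j,x)\in\mathcal N\}$.

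The map $\Sigma$ sends $\operatorname{span}\mathsf c(\mathcal T\setminus\mathcal N)$ into $\operatorname{span}\mathsf c(\mathcal T)$, and sends $\mathsf c(\mathcal N)$ onto $\mathsf c(\mathcal N^+)$. Comparing quotient spaces, and then using the minimality of $\mathcal T$,

$$\mathrm{rk}(\mathcal T\cup\mathcal N^+)-\mathrm{rk}(\mathcal T)\le\mathrm{rk}(\mathcal T)-\mathrm{rk}(\mathcal T\setminus\mathcal N)\le\pi(\mathcal N)=\pi(\mathcal N^+).$$

So $\mathcal T\cup\mathcal N^+$ is also a minimizer, which forces $\mathcal N=\emptyset$. Hence $\mathcal T=\{j>W(x)\}$ for some $W$, and $\operatorname{span}\mathsf c(\mathcal T)$ is invariant under $\Sigma$.

Let $\mathsf A$ be the restriction of $\Sigma$ to this space, which is nilpotent. Let $\psi(x')=\mathsf c(W(x')+1,x')$, and let $\phi(x)$ read coordinate $(0,x)$. This hybrid is exact and has $w+d=K^\star$.

*The constant.* Give each pair $(j,x)$ an independent exponential clock of rate $\pi(x)$. Let $\mathcal P_s$ be the set of pairs whose clocks have rung by time $s$, and let $F(s)=\mathbb E\,\mathrm{rk}(\mathcal P_s)$.

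The rank increases at rate $\pi(\mathcal T_s^c)$, where $\mathcal T_s$ is the set of pairs whose vectors lie in $\operatorname{span}\mathsf c(\mathcal P_s)$. Since $\mathrm{rk}(\mathcal T_s)=\mathrm{rk}(\mathcal P_s)$, we get $F'\ge K^\star-F$. With $F(0)=0$, this gives $F(1)\ge(1-1/e)K^\star$.

Now replace the part of $\mathcal P_1$ at lag $j$ by the single pair $(j,\mathbf x_j)$, one lag at a time. Given the span $V$ contributed by the other lags, the old part adds expected rank at most

$$\sum_x\pi(x)\,\mathbf 1\{\mathsf c(j,x)\notin V\},$$

and the new pair adds exactly this amount. Hence $F(1)\le\mu_0$, and $K^\star\le\frac e{e-1}\mu_0$.

*Sharpness.* Let tokens be uniform on $\{n+1,\dots,n+m\}$, and let $a_j(x,x')=\mathbf 1\{j=x'\}$. Each token specifies the delay after which its value is due.

For $j\le x'$, the vector $\mathsf c(j,x')$ depends only on $i=x'-j$, and distinct $i$ give linearly independent vectors. Each $i\in\{0,\dots,n\}$ arises from $m$ pairs, at distinct lags and of total mass one. A set $\mathcal T$ either contains one of these pairs or omits them all, so $K^\star\ge n+1$. On the other hand,

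$$\mu_0\le(n+1)\big(1-(1-1/m)^m\big)+m .$$

Take $n=m^2$ and let $m\to\infty$. ∎

### B.7 Proof of Theorem 4.1

The claim is trivial if $W=L$, so assume $W=\lfloor\mu/\delta\rfloor<L$. Take a decoder with capacity at most $\mu$ and error $\varepsilon$, and apply Lemma 3.1.

The average $\bar p(j)=\sum_x\pi(x)p(j,x)$ is nonincreasing by §B.5, and its sum is at most $\mu$. Hence $\bar p(j)\le\mu/j\le\delta$ for $j>W$. Take $R$ from Lemma 3.2 with $\mathcal T=\{j>W\}$.

For $u\in\mathbb R^L$, write $(u\otimes k^\ell_i)(j,x)=u_j\,k^\ell_i(x)$, and define

$$Q_\ell(u)=\frac1{n_\ell}\sum_iQ(u\otimes k_i^\ell),\qquad\|u\|_{R_\ell}^2=\frac1{n_\ell}\sum_i\|u\otimes k_i^\ell\|_R^2 .$$

Then $Q_\ell(Su)\le Q_\ell(u)$, where $S$ now denotes the shift on $\mathbb R^L$. Orthonormality of the query coordinates gives

$$\sum_\ell\lambda_\ell^2\,Q_\ell(h)=\sum_x\pi(x)Q(a^x)\le\varepsilon^2 .$$

The functions $\mathbf e_j\otimes k_i^\ell$ are orthonormal in $\mathcal H$, so $\sum_\ell n_\ell\operatorname{tr}R_\ell\le\operatorname{tr}R\le3\mu$. Let $d_\ell$ be the number of eigenvalues of $R_\ell$ above $\delta^2$. Then $\sum_\ell n_\ell d_\ell\le3\mu/\delta^2$.

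Let $\bar u$ be $u$ with its first $W$ entries set to zero. Apply (3.3) to $f=u\otimes k_i^\ell$, for which $\|g\|=\|\bar u\|$, and average over $i$. Because $\|k^\ell(x)\|^2=n_\ell$, the terms $\langle pg,g\rangle$ average to $\sum_j\bar p(j)\bar u_j^2\le\delta\|\bar u\|^2$. By Cauchy–Schwarz,

$$(1-\delta)\|\bar u\|^2\le\|\bar u\|\,\|\bar u\|_{R_\ell}+\sqrt{Q_\ell(u)}\,\big(\|\bar u\|+\|\bar u\|_{R_\ell}\big).$$

As in §B.5, it follows that $\|\bar u\|^2\le\gamma^2Q_\ell(u)$ on a subspace of codimension at most $d_\ell$. Lemma 3.3, with $b=h$ and $cu=u_{W+1}$, gives

$$\mathrm{Dist}(W,d_\ell)^2\le\gamma^2Q_\ell(h).$$

Multiply by $\lambda_\ell^2$ and sum over $\ell$. There are finitely many admissible lists $(d_\ell)$, so we may take the infimum over decoders.

The lower bound on $\mathrm{Dist}(W,d)$ in the MultiHyena case follows from the construction preceding the theorem and Lemma 2.1(b). ∎

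### B.8 Proof of Proposition 4.1

(a) Let $G_i$ be the matrix with entries $\sqrt{\pi(x)\pi(x')}\,a_{i+1}(x,x')$. Only $G_{n-1}$ is nonzero, and it has $N$ singular values equal to $N^{-1/2}$. So the section $(G_{i+j})_{0\le i,j<n}$ has $nN$ such singular values.

The corresponding section for a hybrid with no cache has rank at most $d$. By the Eckart–Young theorem, the squared Frobenius distance between the two sections is at least $(nN-d)/N$. Each block occurs at most $n$ times, so this distance is at most $n$ times the squared error.

(b) The untruncated geometric filter has order one and differs from $h$ by $\alpha^L$ in $\ell_2$. A hybrid of order zero has squared error $\mathbb E\sum_{j>W(x_0)}h_j^2$. The bound follows from $\sum_{j\ge1}h_j^2=1-\alpha^{2L}$ and $h_j^2\le1-\alpha^2$. ∎

### B.9 Proof of Theorem 5.1

Write $y_t$ for the softmax output and $Y_t=D_ty_t$ for its numerator. The softmax weights sum to one, so $\mathbb E[\|y_t\|^2\mid\text{tokens}]\le N$.

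*The numerator.* A decoder can compute $[D_t]$ from the tokens at no cost in capacity, and

$$\big\|[D_t]\hat y_t-Y_t\big\|\le\kappa\|\hat y_t-y_t\|+\kappa\,\big|1-D_t/[D_t]\big|\,\|y_t\|.$$

So the numerator has a decoder with capacity at most $\mu$ and error at most $\kappa(\varepsilon+\rho)$. By Theorem 3.1, it has a hybrid of the stated size with error

$$\varepsilon'\le\gamma\kappa(\varepsilon+\rho)+\kappa\varepsilon/2 .$$

*The normalizer.* Put $\nu(x)=\sum_{j\ge1}\sum_{x'}\pi(x')(a_j-\hat a_j)(x,x')$. The series converges because $\mathsf A$ is stable. Given $x_t$, the variable $D_t-\hat D_t$ is a sum of independent terms whose total mean tends to $\nu(x_t)$. Bounding its variance by the sum of second moments, and using (3.1),

$$\limsup_t\ \mathbb E\big(D_t-\hat D_t-\nu(x_t)\big)^2\le\varepsilon'^2 .$$

*The quotient.* Let $\tilde D_t=[\hat D_t+\nu(x_t)]\ge1$. Clipping is 1-Lipschitz, so

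$$\|\hat Y_t/\tilde D_t-y_t\|\le\|\hat Y_t-Y_t\|+\Big(\big|D_t-[D_t]\big|+\big|D_t-\hat D_t-\nu(x_t)\big|\Big)\|y_t\|.$$

The error is therefore at most $2\varepsilon'+\kappa\rho\le3\gamma\kappa(\varepsilon+\rho)$.

*Case (a).* For $t\ge L$, any two values of $D_t$ are within a factor $e^{2B}$ of each other. Scale the weights so that the smallest value is one.

*Case (b).* Scale so that $\mathbb E[D_t\mid x_t]=2$. Given $x_t$, the variable $\Lambda=D_t/2$ has mean one and is a sum of independent terms in $[0,\tau]$. With $\kappa=4$,

$$\rho^2\le\mathbb P(\Lambda<\tfrac12)+\tfrac14\,\mathbb E(\Lambda-2)_+^2 .$$

The first term is at most $e^{-1/(8\tau)}$ by the Chernoff bound. For the second, use $\frac14u_+^2\le e^{u/(2\tau)}$ and $\mathbb E\,e^{\Lambda/(2\tau)}\le e^{(\sqrt e-1)/\tau}$. These bound it by $e^{(\sqrt e-2)/\tau}\le e^{-1/(8\tau)}$. ∎
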